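# How sharp can a non-equilibrium Schrödinger bridge be? A π/2 law for Ornstein–Uhlenbeck references

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the couplings produced by Schrödinger bridges whose reference is a multivariate Ornstein–Uhlenbeck process in dimension $d$, with fixed noise and an arbitrary drift matrix. The reference acts on the coupling through a single matrix $K$, an inverse temperature which equals $I/T$ for Brownian motion on $[0,T]$. We ask which matrices $K$ can occur. At equilibrium, no singular value of $K$ exceeds $1/T$. We prove that for every drift, however large or asymmetric, the singular values sum to at most $\pi d/(2T)$. Conversely, every matrix within this bound is produced by a stable drift, up to an error of lower order in operator norm. The constant $\pi/2$ is therefore optimal, and the whole sum can be concentrated in one direction. As consequences we obtain asymptotically sharp, drift-independent limits on the steepness of inferred fate probabilities, on the contraction rate of Sinkhorn's algorithm, and on the dependence between the endpoints of the bridge.

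## 1 Introduction

We are interested in how strongly a prior on the dynamics can tie together two population snapshots. Given distributions $\rho_0$ and $\rho_T$, the Schrödinger bridge problem (SBP) returns a coupling of the two, from which one reads off the likely fate of each initial state [17, 21]. The sharpness of this coupling is usually attributed to the noise of the reference process: less noise gives a coupling closer to a deterministic map.

Zhang and Stumpf [26] model systems out of equilibrium by taking as reference a multivariate Ornstein–Uhlenbeck (mvOU) process
$$
dX_t=A(X_t-m)\,dt+\sigma\,dW_t \tag{1}
$$
with a general drift matrix $A$. In their applications the noise is held fixed while the drift varies widely. It is refitted repeatedly in their repressilator example, and multiplied by factors up to $100$ in their cell cycle example. This raises a question. *With the noise fixed, which couplings can be obtained by choosing the drift?* In particular, can a strong non-equilibrium drift make the bridge as sharp as we like?

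The formulae suggest that it can, since the transport cost contains the inverse of a covariance matrix and this inverse is unbounded as $A$ varies. We show that there is nevertheless a finite limit. The only part of the cost that affects the coupling is a bilinear term $-y^\top Kx$, and our contributions are three results about $K$.

1. Every drift satisfies $\|K\|_*\le \pi d/(2T)$, where $\|\cdot\|_*$ is the sum of the singular values (Theorem 1).
2. To leading order this is the only constraint on large singular values and their directions (Theorem 2).
3. The largest possible singular value is thus $1/T$ at equilibrium and $(1+o(1))\pi d/(2T)$ out of equilibrium. Section 4 converts this into optimal bounds for the bridge.

All proofs are given in the Appendix.

## 2 Background and related work

### 2.1 Schrödinger bridges with linear reference dynamics

Let $A\in\mathbb R^{d\times d}$ and $\sigma\in\mathbb R^{d\times r}$. Started at $x$, the process (1) has at time $T$ the mean $\mu_T^x=e^{TA}(x-m)+m$ and the covariance
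$$
\Phi_T=\int_0^T e^{tA}\sigma\sigma^\top e^{tA^\top}dt .
$$
We assume that $(A,\sigma)$ is controllable, meaning $\Phi_T\succ0$, and define the **coupling matrix**
$$
K=K(A,\sigma,T)=\sigma^\top\Phi_T^{-1}e^{TA}\sigma\in\mathbb R^{r\times r}. \tag{2}
$$
It is invariant under linear changes of the state variable. When $\sigma$ is invertible we may therefore pass to $\sigma^{-1}X_t$ and take $\sigma=I$. All statements about bridges are made in these coordinates, where equilibrium corresponds to symmetric $A$.

For marginals with finite second moments, the static SBP is [26, Proposition 1]
$$
\min_{P\in\Pi(\rho_0,\rho_T)}\ \frac12\int (y-\mu_T^x)^\top\Phi_T^{-1}(y-\mu_T^x)\,dP(x,y)+\operatorname{KL}(P\,|\,\rho_0\otimes\rho_T).
$$
Terms depending on $x$ alone or on $y$ alone do not affect the minimiser, so the cost can be replaced by $-y^\top Kx$. The minimiser is the unique coupling of the form
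$$
dP(x,y)=e^{f(x)+g(y)+y^\top Kx}\,d\rho_0(x)\,d\rho_T(y), \tag{3}
$$
and $f\in L^1(\rho_0)$, $g\in L^1(\rho_T)$ [18]. Conversely, the couplings of two-point marginals determine all the numbers $(y-y')^\top K(x-x')$. Two references therefore give the same coupling for all marginals exactly when they have the same $K$. Entropic transport with cost $\frac12|x-y|^2$ and regularisation $\varepsilon$ corresponds to $K=I/\varepsilon$.

### 2.2 Related work

Transport over a given linear system is well understood [4, 16, 20], and [26] provides explicit Gaussian bridges and a simulation-free solver. Sinkhorn's algorithm for linear Gaussian references is treated in [6]. Closest to our question, Teter, Chen and Halder [23] bound the worst-case contraction coefficient of the linear SBP. Their bound is expressed through the Gramian and transition matrix of the particular system. The small-time spectrum of $\Phi_T$ is described in [24], uniformly over compact sets of controllable pairs. To our knowledge, neither the range of $A\mapsto K$ nor its boundedness has been established before.

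For $r=1$, the number $TK$ is the value $k(0,1)$ of the reproducing kernel of a space of exponential sums in $L^2[0,1]$. Diagonal values of such kernels are the subject of Nikolskii inequalities. For purely imaginary exponents, an inequality of Denisov reported by Erdélyi [8] gives $k(0,0),k(1,1)\le\pi^2d^2/4$, and hence $T|K|\le\pi^2d^2/4$. This route must lose a factor of order $d$, because the diagonal values equal $d^2$ for polynomials. For general exponents they are unbounded.

Our upper bound borrows the idea behind the trace formulae of Gesztesy and Simon [13] and Clark and Gesztesy [5], which recover a potential from the boundary phase of a Herglotz function. The rational functions we use are of the kind found in the theory of pseudo-exponential potentials [14]. Our lower bound uses Widom's asymptotics for Toeplitz determinants on an arc [25], in the uniform version of Deift, Its, Krasovsky and Zhou [7].

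There is also an analogy with biochemical kinetics. Equilibrium limits the sharpness of a steady-state response [9], and out of equilibrium the size of the kinetic scheme does [19]. Those results concern finite Markov chains and are not used here.

## 3 The couplings of non-equilibrium references

### 3.1 At and near equilibrium

We begin with two elementary constraints. Write $\|\cdot\|_{\rm op}$ for the operator norm.

**Proposition 1.** *Let $\sigma=I$ and $\nu=\frac12\|A-A^\top\|_{\rm op}$.*

*(i) If $A$ is normal, and in particular if it is symmetric, then $\|K\|_{\rm op}\le1/T$. For any $A$ with $0<\nu<\pi/T$, one has $\|K\|_{\rm op}\le\nu/\sin(\nu T)$.*

*(ii) For every $A$, one has $0<\det(TK)\le1$.*

An equilibrium reference is thus no sharper than Brownian motion in any direction. Far from equilibrium, however, (i) says nothing, and (ii) allows some singular values to grow without bound while others shrink.

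### 3.2 A bound for every drift

**Theorem 1 (The π/2 law).** *For every controllable pair $A\in\mathbb R^{d\times d}$, $\sigma\in\mathbb R^{d\times r}$ and every $T>0$,*
$$
\big\|\sigma^\top\Phi_T^{-1}e^{TA}\sigma\big\|_*\le\frac{\pi d}{2T}.
$$

There is no assumption on the size, stability or spectrum of $A$, and the noise may be degenerate. The proof rests on an exact identity (Proposition 2). It expresses $T\|K\|_*$ as the integral of an angle, which lies between $-\pi/2$ and $\pi/2$, against a positive weight of total mass $d$.

It is essential that the drift is constant in time. In dimension one with unit noise, take drift $\lambda x$ on $[0,T/2]$ and $-\lambda x$ afterwards. The bilinear term of the cost then has coefficient $\lambda/(1-e^{-\lambda T})$, which is unbounded.

### 3.3 Attaining the bound

Brownian motion has $T\|K\|_*=d$. So does a chain of $d$ integrators driven by one noise source. One might therefore expect the best constant to be $1$. However, a noise-driven harmonic oscillator observed for a quarter of its period has $d=2$ and $T|K|=4\pi/(\pi^2-4)>2.14$. Both examples are computed in Section A.1. In high dimension the whole ball allowed by Theorem 1 is filled.

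**Theorem 2 (Realisation).** *There is an absolute constant $c$ with the following property. For every $d\ge1$, $T>0$ and $G\in\mathbb R^{d\times d}$ with $\|G\|_*\le\pi d/2$, there is a matrix $A\in\mathbb R^{d\times d}$, with all eigenvalues in the open left half-plane, such that*
$$
\|\,TK(A,I,T)-G\,\|_{\rm op}\le c\,\big(1+\|G\|_{\rm op}^{1/3}\big).
$$

Together, the theorems show that the set $\{TK(A,I,T)/d: A\in\mathbb R^{d\times d}\}$ lies in the nuclear norm ball of radius $\pi/2$ and comes within $O(d^{-2/3})$ of each of its points in operator norm. Some error is unavoidable: by Proposition 1(ii), every $TK$ is at distance at least $\pi/2-1$ from $\frac\pi2I$.

Let $\kappa_d=\sup_A T\|K(A,I,T)\|_{\rm op}$, which does not depend on $T$. Taking $G$ of rank one gives, for an absolute constant $c'$,
$$
\frac{\pi d}{2}-c'd^{1/3}\le\kappa_d\le\frac{\pi d}{2}. \tag{4}
$$

## 4 Results for bridges

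Throughout this section $\sigma=I$, and $(X_0,X_T)$ has the law $P$ in (3).

**Fate probabilities.** For a Borel set $F$ of terminal states with $0<\rho_T(F)<1$, consider the log-odds of the fate $F$, computed from (3):
$$
\ell_F(x)=\log\frac{P(X_T\in F\mid X_0=x)}{P(X_T\notin F\mid X_0=x)} .
$$

**Corollary 1.** *If the support of $\rho_T$ has diameter at most $\delta_T$, then $\ell_F$ is Lipschitz with constant $\kappa_d\delta_T/T$. No smaller constant holds for all drifts and marginals. Among symmetric drifts the optimal constant is $\delta_T/T$.*

Leaving equilibrium can therefore steepen an inferred fate boundary by a factor of about $\pi d/2$, and by no more.

**Sinkhorn iterations.** The solver of [26] starts by running Sinkhorn's algorithm on the empirical marginals. The next bound holds uniformly over all rescalings and refits of the drift.

**Corollary 2.** *Let $\rho_0,\rho_T$ have finite supports of diameters at most $\delta_0,\delta_T$. For every drift, a full Sinkhorn iteration contracts Hilbert's projective metric by a factor at most*
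$$
\tanh^2\!\Big(\frac{\kappa_d\,\delta_0\delta_T}{4T}\Big)\le\tanh^2\!\Big(\frac{\pi d\,\delta_0\delta_T}{8T}\Big).
$$
*The first expression is the smallest factor valid for all drifts and all such marginals.*

**Dependence between the endpoints.** Let
$$
J=\operatorname{KL}(P\,|\,\rho_0\otimes\rho_T)+\operatorname{KL}(\rho_0\otimes\rho_T\,|\,P)
$$
be the symmetrised mutual information. It dominates the usual mutual information.

**Corollary 3.** *If both marginals have covariance at most $s^2I$, then $J\le \pi ds^2/(2T)$ for every drift, and $J\le ds^2/T$ for symmetric drifts. For $\rho_0=\rho_T=\mathcal N(0,s^2I)$, one has $\sup_AJ\ge\kappa_ds^2/T-\frac12$.*

The constant $\pi/2$ is thus optimal here for each fixed $s$ and $T$, as $d\to\infty$.

**Low-dimensional data.** Suppose both marginals lie in a subspace of dimension $k$, with orthogonal projector $\Pi_k$. The coupling then depends only on $\Pi_kK\Pi_k$, and the drift can use the remaining dimensions to lower the effective regularisation.

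**Corollary 4.** *If $\Pi_kK\Pi_k=\Pi_k/\varepsilon$, then $\varepsilon\ge\varepsilon_*:=2kT/(\pi d)$. Conversely, some stable drift satisfies $\|\varepsilon_*K-\Pi_k\|_{\rm op}=O((k/d)^{2/3})$.*

## 5 Discussion

We have determined, to leading order, which transport costs an mvOU reference can produce at a fixed noise level. Measured by the nuclear norm, non-equilibrium dynamics gain at most a factor $\pi/2$ over Brownian motion. Their larger effect is that this total can be moved freely between directions, whereas at equilibrium each direction has its own limit. For inference, this means that the noise level alone does not fix the effective regularisation once an asymmetric drift is fitted. The noise level and the dimension together do bound it from below.

**Limitations.** Theorem 2 does not resolve singular values of $TK$ of order one, and we do not claim that the exponent $1/3$ is optimal. Its drifts arise from limits involving fast modes and nearly degenerate noise, and we give no bound on their size. Our results describe what is possible over all drifts, and we have not measured how close drifts fitted to data come to these limits. Finally, our construction uses oscillating modes. We do not know whether $\pi/2$ can be replaced by $1$ when $A$ has real spectrum.

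## A Theoretical results

| Quantity | Description | Introduced in |
|---|---|---|
| $\Phi_T$, $K$ | Transition covariance and coupling matrix | Section 2.1 |
| $\kappa_d$ | Supremum of the top singular value of $TK$ | Section 3.3 |
| $E$, $K(E)$ | Mode space and its coupling matrix | Section A.1 |
| $Z(z)$ | Matrix function with positive real part | Section A.3 |
| $V(\omega)$, $Q(\omega)$ | Unitary boundary factor and positive weight | Section A.3 |
| $\mathcal R_n$ | Limits of coupling matrices with $n$ modes | Section A.4 |

### A.1 Some calculations on coupling matrices

The matrix $K$ depends continuously on the controllable pair $(A,\sigma)$. Directly from (2), for invertible $S$,
$$
K(SAS^{-1},S\sigma,T)=K(A,\sigma,T),\qquad TK(A,\sigma,T)=K(TA,\sigma,1). \tag{5}
$$
The covariance satisfies
$$
\dot\Phi_T=e^{TA}\sigma\sigma^\top e^{TA^\top}=A\Phi_T+\Phi_TA^\top+\sigma\sigma^\top. \tag{6}
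$$
The second expression gives $\partial_T\log\det\Phi_T=2\operatorname{tr}A+\operatorname{tr}(\sigma^\top\Phi_T^{-1}\sigma)$. Differentiating again and using the first,
$$
-\partial_T^2\log\det\Phi_T=\operatorname{tr}(KK^\top). \tag{7}
$$

**Mode spaces.** A *mode space* is a finite-dimensional space $E$ of smooth functions $\mathbb R\to\mathbb R^r$ that is closed under differentiation. Its *exponents* are the eigenvalues of differentiation on $E$.

Arrange a basis of $E$ as the columns of $F(t)\in\mathbb R^{r\times n}$. Then $F(t)=\sigma^\top e^{tA^\top}$ for some $A\in\mathbb R^{n\times n}$ and $\sigma\in\mathbb R^{n\times r}$. The Gram matrix of the basis in $L^2[0,T]$ is $\Phi_T$, which is positive definite by analyticity. Conversely, every controllable pair defines a mode space in this way. We have
$$
K(E):=K(A,\sigma,1)=F(0)\Phi_1^{-1}F(1)^\top=\sum_{j=1}^nf_j(0)f_j(1)^\top \tag{8}
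$$
for any basis $(f_j)$ of $E$ that is orthonormal in $L^2[0,1]$.

**The examples of Section 3.3.** A chain of integrators corresponds to the polynomials of degree less than $d$. The Legendre basis gives $K(E)=\sum_{j=0}^{d-1}(-1)^j(2j+1)=(-1)^{d-1}d$.

The oscillator corresponds to the span of $\cos\frac\pi2(t-\frac12)$ and $\sin\frac\pi2(t-\frac12)$. These are orthogonal, with squared norms $\frac12\pm\frac1\pi$. Hence $K(E)=\frac{\pi}{\pi+2}-\frac\pi{\pi-2}=-\frac{4\pi}{\pi^2-4}$.

### A.2 Proof of Proposition 1

(i) Fix $p_0\ne0$, and set $p(t)=e^{-tA^\top}p_0$ and $x(t)=\Phi_tp(t)$. By (6), $\dot x=Ax+p$. Moreover $x(0)=0$, $\dot x(0)=p_0$ and $K^\top x(T)=p_0$.

With $N=\frac12(A-A^\top)$ we obtain $\ddot x=2N\dot x+A^\top Ax$. The rotated path $y=e^{-tN}x$ therefore satisfies
$$
\langle\ddot y,y\rangle=|Ax|^2-|Nx|^2\ge-\nu^2|y|^2 .
$$
The function $\varrho=|y|=|x|$ is positive for $t>0$, and $\ddot\varrho\ge\langle\ddot y,y\rangle/\varrho\ge-\nu^2\varrho$.

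Let $s(t)=\sin(\nu t)/\nu$. On $(0,T]$ the function $\dot\varrho s-\varrho\dot s$ is nondecreasing, and it tends to $0$ as $t\downarrow0$. So $\varrho/s$ is nondecreasing, with initial value $|p_0|$. This gives $|K^\top x(T)|\le|x(T)|/s(T)$, and $x(T)$ is an arbitrary nonzero vector.

If $A$ is normal, then $|Ax|^2-|Nx|^2=|(A-N)x|^2\ge0$, and the same argument applies with $s(t)=t$.

(ii) By concavity of $\log\det$,
$$
\log\det(\Phi_T/T)\ge\frac1T\int_0^T2t\operatorname{tr}A\,dt=\log\det e^{TA}. \qquad\square
$$

### A.3 A trace formula (Theorem 1)

By continuity, replacing $A$ with $A-\epsilon I$, it suffices to treat matrices with no eigenvalue on the imaginary axis. By (5) we may also assume $T=1$ and $\Phi_1=I$. We write $^*$ for the conjugate transpose.

Fix a unitary $U\in\mathbb C^{r\times r}$ and put
$$
B=\sigma,\qquad C=e^ABU,\qquad L=(B-C)^*.
$$
Equations (2) and (6) become
$$
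KU=B^*C,\qquad A+A^*=CC^*-BB^*. \tag{9}
$$
Define the meromorphic $r\times r$ matrix functions
$$
a(z)=I+L(z+A)^{-1}B,\qquad b(z)=I+L(z+A)^{-1}C,
$$
$$
Z(z)=\big(b(z)-e^{-z}a(z)U\big)\,b(-\bar z)^* .
$$
Here $b(-\bar z)^*=I+C^*(A^*-z)^{-1}L^*$. None of these functions has a pole on the imaginary axis. As $x\to+\infty$ along the real axis,
$$
Z(x)=I+\frac{LC-C^*L^*}{x}+O(x^{-2})=I+\frac{KU-(KU)^*}{x}+O(x^{-2}). \tag{10}
$$

**Lemma 1 (Positivity).** *On $\operatorname{Re}z>0$, the singularities of $Z$ are removable and $Z+Z^*\succ0$.*

*Proof.* Let $\tau=2\operatorname{Re}z>0$, with $z$ not an eigenvalue of $-A$ or of $A^*$. For $v\in\mathbb C^r$ set
$$
y=(A^*-z)^{-1}L^*v,\qquad p=v+B^*y,\qquad q=v+C^*y,
$$
$$
q_0=e^{-z}Uq,\qquad h=(z+A)^{-1}(Cq-Bq_0).
$$
Note that $q=b(-\bar z)^*v$ and $v^*L=y^*(A-\bar z)$.

First, by (9),
$$
|q|^2-|p|^2=-2\operatorname{Re}(v^*Ly)+y^*(A+A^*)y=\tau|y|^2. \tag{11}
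$$

Second, $h=\int_0^1e^{tA}B\,e^{zt}q_0\,dt$. Since $\Phi_1=I$, the map $\phi\mapsto\int_0^1e^{tA}B\phi(t)\,dt$ has norm one on $L^2[0,1]$. Therefore
$$
\tau|h|^2\le(e^\tau-1)|q_0|^2=|q|^2-|q_0|^2. \tag{12}
$$

Third, $v^*Lh=y^*(A+z-\tau)h=y^*(Cq-Bq_0)-\tau y^*h$, and so
$$
v^*Z(z)v=v^*(q-q_0)+v^*Lh=|q|^2-\big(p^*q_0+\tau y^*h\big).
$$
By Cauchy–Schwarz, (11) and (12), the last bracket has modulus at most
$$
(|p|^2+\tau|y|^2)^{1/2}(|q_0|^2+\tau|h|^2)^{1/2}\le|q|^2 .
$$
Thus $\operatorname{Re}v^*Zv\ge0$.

A meromorphic function with nonnegative real part on an open set has no poles there. By polarisation, $Z$ is holomorphic on the half-plane. For $v\ne0$, the harmonic function $\operatorname{Re}v^*Zv$ is nonnegative and, by (10), not identically zero. It is therefore positive. $\square$

**Lemma 2 (Boundary values).** *For real $\omega$, the matrix $b(i\omega)$ is invertible and $\Theta(\omega)=b(i\omega)^{-1}a(i\omega)$ is unitary, with $\Theta\to I$ as $|\omega|\to\infty$. The unitary matrix $V(\omega)=e^{-i\omega}\Theta(\omega)U$ satisfies*
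$$
Z(i\omega)=b(i\omega)\,(I-V(\omega))\,b(i\omega)^*,\qquad V'=i(Q-I)V, \tag{13}
$$
*where $Q(\omega)\succeq0$ is bounded and $\int_{\mathbb R}\operatorname{tr}Q\,d\omega=2\pi d$.*

The matrix $Q$ is a time-delay matrix in the sense of scattering theory [22].

*Proof.* Let $M=-A-CL$. By (9), $M+M^*=L^*L$. If $My=\mu y$ with $y\neq0$, then $2\operatorname{Re}\mu\,|y|^2=|Ly|^2$. If this vanished we would have $Ay=-\mu y$ with $\mu$ imaginary, which is excluded. So the eigenvalues $\mu_1,\dots,\mu_d$ of $M$ have positive real parts, and
$$
\det b(i\omega)=\frac{\det(i\omega-M)}{\det(i\omega+A)}\ne0 .
$$

Put $R=(i\omega-M)^{-1}$. At $z=i\omega$ we have $bL=L(z+A)^{-1}(z-M)$, and hence $a-b=L(z+A)^{-1}L^*=bLRL^*$. Thus $\Theta=I+LRL^*$, which tends to $I$.

From $R^{-1}+(R^*)^{-1}=-L^*L$ we obtain
$$
R+R^*=-RL^*LR^*=-R^*L^*LR. \tag{14}
$$
This gives $\Theta\Theta^*=I$ and $RL^*\Theta^*=-R^*L^*$. Since $\Theta'=-iLR^2L^*$, it follows that
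$$
\Theta'\Theta^*=iQ,\qquad Q:=LRR^*L^*\succeq0 .
$$
Both identities in (13) now follow from the definitions. Finally, by (14),
$$
\operatorname{tr}Q=-2\operatorname{Re}\operatorname{tr}R=\sum_{j=1}^d\frac{2\operatorname{Re}\mu_j}{|i\omega-\mu_j|^2},
$$
and each summand has integral $2\pi$. $\square$

The function $\det(I-V(\omega))$ is real analytic. It differs from $\det(I-e^{-i\omega}U)$ by $o(1)$ at infinity, so it is not identically zero and its zeros are isolated. Away from them, define the Hermitian matrix $\arg(I-V)$ by functional calculus, using the principal argument. Since $\operatorname{Re}(1-w)>0$ when $|w|=1$ and $w\ne1$,
$$
\|\arg(I-V)\|_{\rm op}\le\pi/2. \tag{15}
$$

**Proposition 2 (Trace formula).** *Under the normalisation above, for every unitary $U$,*
$$
\operatorname{Im}\operatorname{tr}(KU)=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\big[Q(\omega)\arg(I-V(\omega))\big]\,d\omega .
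$$

*Proof.* Write $\xi=\operatorname{tr}\arg(I-V)$ and $\zeta=\operatorname{tr}[Q\arg(I-V)]$. By Lemma 2 and (15), $\zeta$ is integrable.

*Step 1: a Poisson integral.* By Lemma 1, the eigenvalues of $Z(z)$ have positive real parts when $\operatorname{Re}z>0$. With the principal logarithm, $u=\operatorname{Im}\operatorname{tr}\log Z$ is therefore harmonic on this half-plane and bounded by $r\pi/2$.

Suppose $I-V(\omega)$ is invertible. Its Hermitian part $\frac12(I-V)(I-V)^*$ is then positive definite. The same holds for $S(I-V)S^*$ for every invertible $S$, and in particular for $Z(i\omega)$. So $u$ extends continuously to $i\omega$.

The quantity $\operatorname{Im}\operatorname{tr}\log(S(I-V)S^*)$ is continuous in $S$, and it is always an argument of $\det(I-V)$. As $GL_r(\mathbb C)$ is connected, it does not depend on $S$. Hence $u(i\omega)=\xi(\omega)$.

A bounded harmonic function on a half-plane is the Poisson integral of its almost everywhere boundary values [11, Chapter I]. Together with (10), this gives
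$$
2\operatorname{Im}\operatorname{tr}(KU)=\lim_{x\to\infty}x\,u(x)=\lim_{x\to\infty}\frac1\pi\int_{\mathbb R}\frac{x^2}{x^2+\omega^2}\,\xi(\omega)\,d\omega. \tag{16}
$$

*Step 2: $\zeta-\xi$ has a bounded primitive.* For $0<\lambda\le1$ put
$$
\eta_\lambda(\omega)=\sum_{n\ge1}\frac{\lambda^n}{n^2}\operatorname{Re}\operatorname{tr}V(\omega)^n,\qquad \eta=\eta_1 .
$$
By (13), $(\operatorname{tr}V^n)'=in\operatorname{tr}[(Q-I)V^n]$. For $\lambda<1$ and $|w|=1$ we have $\arg(1-\lambda w)=-\sum_n\lambda^n\operatorname{Im}(w^n)/n$. Termwise differentiation therefore gives
$$
\eta_\lambda'=\operatorname{tr}\big[(Q-I)\arg(I-\lambda V)\big].
$$
As $\lambda\uparrow1$, we have $\eta_\lambda\to\eta$ uniformly, and $\eta'_\lambda\to\zeta-\xi$ boundedly almost everywhere. So $\eta$ is bounded and Lipschitz, with $\eta'=\zeta-\xi$.

*Step 3: the primitive does not contribute.* Integrating by parts and substituting $\omega=xs$,
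$$
\int_{\mathbb R}\frac{x^2\,\eta'(\omega)}{x^2+\omega^2}\,d\omega=\sum_{n\ge1}\frac1{n^2}\operatorname{Re}\int_{\mathbb R}\frac{2s}{(1+s^2)^2}\,e^{-inxs}\operatorname{tr}\big[(\Theta(xs)U)^n\big]\,ds .
$$
Fix $n$ and let $x\to\infty$. By dominated convergence, replacing $\Theta(xs)$ with $I$ changes the $n$-th integral by $o(1)$. The resulting integral tends to zero by the Riemann–Lebesgue lemma. The $n$-th term is bounded by $2r/n^2$, so the whole sum tends to zero.

We may therefore replace $\xi$ by $\zeta$ in (16). Dominated convergence completes the proof. $\square$

**Proof of Theorem 1.** Take a singular value decomposition $K=O_1\Sigma O_2^\top$ and choose $U=iO_2O_1^\top$. Then $\operatorname{Im}\operatorname{tr}(KU)=\|K\|_*$. By Proposition 2, (15) and Lemma 2,
$$
\|K\|_*\le\frac1{2\pi}\cdot\frac\pi2\int_{\mathbb R}\operatorname{tr}Q\,d\omega=\frac{\pi d}2 . \qquad\square
$$

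### A.4 Construction of the drifts (Theorem 2)

By (5) we may take $T=1$. We produce the singular values of $G$ with equally spaced oscillators, and its singular vectors with fast decaying modes.

We use the following result [7, eq. (12)]. Let
$$
D_n(\alpha)=\det\Big(\frac1{2\pi}\int_\alpha^{2\pi-\alpha}e^{-i(j-l)t}dt\Big)_{j,l=0}^{n-1}.
$$
For fixed small $\epsilon>0$ there are constants $s_0,c_0$ such that, uniformly for $n>s_0$ and $2s_0/n\le\alpha\le\pi-\epsilon$,
$$
\log D_n(\alpha)=n^2\log\cos\frac\alpha2-\frac14\log\Big(n\sin\frac\alpha2\Big)+c_0+O\Big(\frac1{n\sin(\alpha/2)}\Big). \tag{17}
$$

**Lemma 3 (Equally spaced oscillators).** *There is an absolute constant $c_1$ such that, for each $n\ge1$, some $n$-dimensional space $E_n$ of scalar modes with purely imaginary exponents satisfies*
$$
\frac{\pi n}2-c_1n^{1/3}\le|K(E_n)|\le\frac{\pi n}2 .
$$

*Proof.* The upper bound is Theorem 1. By enlarging $c_1$, it suffices to prove the lower bound for large $n$.

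Consider the real-valued functions in the complex span of $e^{i(j-(n-1)/2)t}$, $0\le j<n$. The exponents are closed under conjugation, so this is a mode space of dimension $n$. Let $(A,\sigma)$ be an associated pair.

Translating the interval of integration conjugates the Gram matrix of these exponentials by a diagonal unitary matrix. Hence, for $\theta=2\pi-2\alpha$, the determinant $\det\Phi_\theta$ equals $D_n(\alpha)$ times a positive factor independent of $\alpha$. By (7),
$$
K(A,\sigma,\theta)^2=-\tfrac14(\log D_n)''(\alpha).
$$

Put $h=n^{-2/3}$ and take the second difference of (17) at the points $h,2h,3h$. Since $(\log\cos\frac\alpha2)''\le-\frac14$, the first term contributes at most $-n^2h^2/4$. The remaining terms contribute $O(1)$. By the mean value theorem for second differences, some $\alpha\in(h,3h)$ satisfies
$$
K(A,\sigma,\theta)^2\ge\frac{n^2}{16}-O(h^{-2})=\frac{n^2}{16}\big(1-O(n^{-2/3})\big).
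$$
Let $E_n$ be the mode space of $(\theta A,\sigma)$. By (5),
$$
|K(E_n)|=\theta\,|K(A,\sigma,\theta)|\ge(2\pi-6h)\,\frac n4\,\big(1-O(n^{-2/3})\big)=\frac{\pi n}2-O(n^{1/3}).\qquad\square
$$

Let $\mathcal R_n\subset\mathbb R^{d\times d}$ be the closure of the set of matrices $K(E)$, where $E$ is an $n$-dimensional space of $\mathbb R^d$-valued modes whose exponents have nonpositive real parts. We include the zero space, so $\mathcal R_0=\{0\}$.

**Lemma 4 (A fast mode acts as a reflection).** *If $H\in\mathcal R_n$ and $w\in\mathbb R^d$ is a unit vector, then $(I-2ww^\top)H\in\mathcal R_{n+1}$.*

*Proof.* As $\mathcal R_{n+1}$ is closed, we may assume $H=K(E)$. Let $(f_j)$ be an orthonormal basis of $E$, and adjoin the mode $g(t)=e^{-\mu t}w$ with $\mu$ large. Integration by parts gives $\langle g,f_j\rangle=\mu^{-1}w^\top f_j(0)+O(\mu^{-2})$.

The component $f=g-\sum_j\langle g,f_j\rangle f_j$ orthogonal to $E$ therefore satisfies
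$$
\|f\|^2=\frac1{2\mu}+O(\mu^{-2}),\qquad f(0)=w+O(\mu^{-1}),\qquad f(1)^\top=-\frac{w^\top H}{\mu}+O(\mu^{-2}).
$$
By (8), as $\mu\to\infty$,
$$
K(E+\mathbb Rg)=H+\frac{f(0)f(1)^\top}{\|f\|^2}\longrightarrow H-2ww^\top H. \qquad\square
$$

**Proof of Theorem 2.** Write a singular value decomposition $G=\sum_{i=1}^dg_iu_iv_i^\top$ with $g_1\ge\dots\ge g_d$. Let $k$ be the number of indices with $g_i\ge\pi$. For $i\le k$ set $n_i=\lfloor2g_i/\pi\rfloor-1\ge1$, and let $n=\sum_{i\le k}n_i$. The hypothesis on $G$ gives $2k\le n+k\le d$. In particular $k<d$.

*Singular values.* Let $\beta_i=K(E_{n_i})$. The spaces $E_{n_i}v_i$, $i\le k$, are mutually orthogonal. Applying (8) to their sum,
$$
\sum_{i\le k}\beta_iv_iv_i^\top\in\mathcal R_n .
$$

*Singular vectors.* Any orthonormal $k$-frame is mapped to any other by a product of at most $k$ reflections, matching one vector at a time as in Householder's construction [12]. Apply this to the frames $(\operatorname{sgn}(\beta_i)v_i)_{i\le k}$ and $(u_i)_{i\le k}$, with the convention $\operatorname{sgn}0=1$. By Lemma 4,
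$$
G':=\sum_{i\le k}|\beta_i|\,u_iv_i^\top\in\mathcal R_{n'}\quad\text{for some }n'\le n+k\le d .
$$
The reflection with $w=u_d$ fixes $G'$, so further applications of Lemma 4 give $G'\in\mathcal R_d$.

*The error.* For $i\le k$, Lemma 3 gives $0\le g_i-|\beta_i|\le\pi+c_1g_i^{1/3}$. For $i>k$ we have $g_i<\pi$. Hence
$$
\|G-G'\|_{\rm op}\le\pi+c_1\|G\|_{\rm op}^{1/3}.
$$

*Unit noise and stability.* Since $G'\in\mathcal R_d$, there is a controllable pair $(A_0,\sigma_0)$ of $d\times d$ matrices with $\|K(A_0,\sigma_0,1)-G'\|_{\rm op}<1$, such that the eigenvalues of $A_0$ have nonpositive real parts. For small $\epsilon>0$, the matrix $\sigma_\epsilon=\sigma_0+\epsilon I$ is invertible, and the pair $(A_0-\epsilon I,\sigma_\epsilon)$ satisfies the same inequality. By (5), the stable matrix $A=\sigma_\epsilon^{-1}(A_0-\epsilon I)\sigma_\epsilon$ has $\|K(A,I,1)-G'\|_{\rm op}<1$. $\square$

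### A.5 Proofs of the corollaries

Let $u,v$ be unit vectors with $Kv=\|K\|_{\rm op}u$.

**Corollary 1.** By (3), the conditional law of $X_T$ given $X_0=x$ is proportional to $e^{g(y)+y^\top Kx}d\rho_T(y)$. The support of $\rho_T$ is bounded, so we may differentiate under the integral:
$$
\nabla\ell_F(x)=K^\top\big(\mathbb E[X_T\mid X_0=x,\,X_T\in F]-\mathbb E[X_T\mid X_0=x,\,X_T\notin F]\big).
$$
Both expectations lie in the convex hull of the support. Hence $|\nabla\ell_F|\le\delta_T\|K\|_{\rm op}$.

Equality holds everywhere when $\rho_T$ is supported on $\pm\delta_Tu/2$ and $F$ is one of these points. Now take the supremum over $A$. For symmetric drifts, use Proposition 1(i), which is attained at $A=0$. $\square$

**Corollary 2.** By Birkhoff's theorem [2], a positive matrix $(k_{ij})$ contracts Hilbert's metric by the factor $\tanh(\Delta/4)$, where
$$
\Delta=\max_{i,i',j,j'}\log\frac{k_{ij}k_{i'j'}}{k_{ij'}k_{i'j}} .
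$$
A full Sinkhorn iteration then contracts by the square of this factor [10, 3]. For our kernel,
$$
\Delta=\max\,(y-y')^\top K(x-x')\le\delta_0\delta_T\|K\|_{\rm op},
$$
which proves the bound.

For optimality, take uniform marginals on $\pm\delta_0v/2$ and $\pm\delta_Tu/2$, and put $\beta=\delta_0\delta_T\|K\|_{\rm op}/4$. With the kernel $e^{y^\top Kx}$, a half-iteration acts on the log-ratio $t$ of the two scaling factors by
$$
t\mapsto-\log\frac{e^{t+\beta}+e^{-\beta}}{e^{t-\beta}+e^{\beta}} .
$$
Its derivative at the fixed point $t=0$ is $-\tanh\beta$. Take the supremum over $A$. $\square$

**Corollary 3.** The potentials in (3) cancel in the symmetrised divergence, as in the corresponding identity for Gibbs posteriors [1]. Thus
$$
J=\int y^\top Kx\;d(P-\rho_0\otimes\rho_T)=\operatorname{tr}\big(K\operatorname{Cov}(X_0,X_T)\big).
$$
By Cauchy–Schwarz, $\|\operatorname{Cov}(X_0,X_T)\|_{\rm op}\le s^2$, so $J\le s^2\|K\|_*$. Theorem 1 and Proposition 1(i) give the two upper bounds.

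For the Gaussian marginals, the coupling is Gaussian [15] and splits into independent pairs along the singular vectors of $K$. Comparing precision matrices with (3), a pair with singular value $\beta$ has correlation $\varrho\in[0,1)$ satisfying $\varrho/(1-\varrho^2)=s^2\beta$. Its contribution to $J$ is
$$
s^2\beta\varrho=\sqrt{s^4\beta^2+\tfrac14}-\tfrac12\ge\max\{0,\ s^2\beta-\tfrac12\}.
$$
Keeping the largest singular value and taking the supremum over $A$ gives the lower bound. $\square$

**Corollary 4.** By Theorem 1, $k/\varepsilon=\|\Pi_kK\Pi_k\|_*\le\|K\|_*\le\pi d/(2T)$. For the converse, apply Theorem 2 to $G=\frac{\pi d}{2k}\Pi_k$ and multiply by $2k/(\pi d)$. $\square$
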